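\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sp}{\mathrm{Sp}}

\begin{document}
\title{Minimal Trajectory Data for Generic LQR Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights of a finite-horizon linear quadratic regulator (LQR) are often identified from its feedback gains, which takes as many trajectories as there are states. In this paper we ask how much data is really needed. Consider a known system with $n$ states and $m$ inputs, unknown terminal, state and input weights, and noise-free records of the last $T$ steps of $M\leqslant n$ optimal trajectories. We give an explicit number $T_0(n,m,M)$ such that, for generic systems, weights and initial states, the weights are determined up to their unavoidable ambiguities if and only if $T\geqslant T_0$. The one exception is the range $m<n\leqslant 2m$, $1<M<n$, where we prove that the threshold is $T_0$ or $T_0+1$. In particular, $n+1+\lceil (n-1)/m\rceil$ steps of a single generic trajectory determine the running cost up to scaling and shaping, and $\lceil n/m\rceil+1$ generic gains determine all three weights in the same sense. Both numbers are optimal. We also give a sufficient length for every controllable system with independent inputs and an invertible, non-scalar state matrix.
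\end{abstract}

\section{Introduction}
An observer who knows the objective of a moving agent can imitate the agent and anticipate its inputs. Inverse optimal control (IOC) recovers that objective from the motion. Since the observer seldom decides how often the agent moves or how long it stays in view, a basic question is: \emph{How many trajectories, and how long, does it take to determine the objective?}

Qu, He and Duan \cite{qu} study the discrete-time finite-horizon LQR in which the terminal, state and input weights $H,Q,R$ are all unknown. Their identifiability result \cite[Theorem 3]{qu} says that two triples with the same feedback gains are proportional, provided that $mn(n+1)(m+1)/2$ vectors, one for each time step, are linearly independent. Thus it needs $n$ independent trajectories to obtain the gains, a horizon of order $m^2n^2$, and a rank hypothesis.

Other uniqueness results restrict the weights. In \cite{zhang}, $R$ is known, and $Q$ is determined by the closed-loop matrices over a horizon of $n+2$. The sufficient conditions of \cite{yu} concern $H=Q$. In continuous time, \cite{li,yuni} describe a shaping ambiguity of the kind familiar from reinforcement learning \cite{ng}, and \cite{jean} relates non-uniqueness to product structures.

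The work closest to our question is \cite{jin}. It recovers $s$ feature weights from one trajectory segment under a rank condition, and notes that this condition needs at least $\lceil (s+n-1)/m\rceil$ steps. Conditions on the data and necessary counts also appear in \cite{3dioc} for input-output observations and in \cite{rhc} for receding-horizon control. To our knowledge, it has not been proved when such a count is also sufficient for the LQR. The difficulty is that the data cannot be chosen freely, since they are produced by the very weights to be identified. Indeed, counting equations alone does not always give the right answer.

Our contributions are the following. All of them assume known dynamics and noise-free observations.
\begin{itemize}
\item We find the exact generic identifiability threshold for any number $M$ of trajectories, except when $m<n\leqslant2m$ and $1<M<n$, where we locate it within one step (Theorem \ref{thm:main}). No rank hypothesis on the data remains to be checked. For $M=n$, the horizon $mn(n+1)(m+1)/2$ of \cite{qu} becomes $\lceil n/m\rceil+1$. For $M=1$, the bound of \cite{jin} is attained once shaping is factored out.
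\item For each fixed system satisfying the assumptions of \cite{qu}, with controllability index $\nu$ and a non-scalar state matrix, we show that $\nu+\lceil (n+1)/M\rceil$ steps suffice for generic weights and initial states (Theorem \ref{thm:fixed}). This is within a factor of two of our lower bound (Theorem \ref{thm:nec}).
\item We show that one generic segment of minimal length determines all later inputs of the agent, with no estimate of its horizon (Corollary \ref{cor:pred}).
\end{itemize}

Section \ref{sec:pre} sets up the problem. Section \ref{sec:id} states the identifiability results, Section \ref{sec:rec} applies them to prediction, and Section \ref{sec:con} concludes. The longer proofs are in the appendices, and symbols introduced inside an appendix are local to it.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Model Description}
The agent obeys
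\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,
\end{equation}
and minimizes $x_N^\top Hx_N+\sum_{k<N}(x_k^\top Qx_k+u_k^\top Ru_k)$. We keep the standing assumption of \cite{qu}.
\begin{assumption}\label{ass}
$A$ is invertible, $B$ has rank $m$, and $(A,B)$ is controllable.
\end{assumption}
The controllability index $\nu$ is the least integer such that $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. Thus $\nu\geqslant\lceil n/m\rceil$. Let $\Theta$ be the space of all triples $\theta=(H,Q,R)$ of symmetric matrices. A triple is \emph{admissible} if $H,R\succ0$ and $Q\succeq0$, and the agent's triple is admissible. Its closed-loop matrices $(I+BR^{-1}B^\top P_{k+1})^{-1}A$ are invertible, where $P_k$ are the Riccati matrices.

\subsection{Problem Formulation}
The observer knows $(A,B)$ and records the last $T\leqslant N$ steps of $M$ optimal trajectories. We re-index these steps to run from time $0$ to time $T$ and write $w=(w^1,\dots,w^M)$. Optimal trajectories depend linearly on their initial states, so we take those states to be independent. Then $M\leqslant n$, and $X=[x_T^1,\dots,x_T^M]$ has rank $M$.

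Three changes of the weights cannot be detected: scaling, shaping by a telescoping term, and changing $H$ away from the observed final states. Together they give
\begin{equation}\label{amb}
H'=\alpha H+S+D,\qquad Q'=\alpha Q+S-A^\top SA,\qquad R'=\alpha R,
\end{equation}
where $\alpha>0$ and $S,D$ are symmetric with $SB=0$ and $DX=0$. Here $S=0$ if $m=n$, and $D=0$ if $M=n$.

\begin{definition}
The objective is \emph{identifiable} from $w$ if every admissible triple for which $w^1,\dots,w^M$ are optimal over the horizon $T$ has the form \eqref{amb}.
\end{definition}
A statement holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial in them, and hence with probability one under any density. We write $z_+=\max(z,0)$ and
\[
h=Mn-\tbinom M2 .
\]

\section{Objective Function Identification}\label{sec:id}
In this section we first reduce identifiability to a dimension count and derive lower bounds. We then treat a fixed system, and finally determine the generic threshold.

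\subsection{Necessary Amount of Data}
For two trajectories $w=(x,u)$ and $\delta=(\delta x,\delta u)$ of \eqref{sys}, let
\[
J_\theta(w,\delta)=x_T^\top H\delta x_T+\sum_{k<T}(x_k^\top Q\delta x_k+u_k^\top R\delta u_k).
\]
For $M$-tuples, $J_\theta$ denotes the sum over the components. Call $\delta$ a \emph{variation} if $\delta x_0=0$, and a \emph{loop} if also $\delta x_T=0$. Define
\begin{align*}
\cN(w)&=\{\theta'\in\Theta: J_{\theta'}(w,\delta)=0\text{ for all tuples of variations }\delta\},\\
\cN_0&=\{(S+D,\,S-A^\top SA,\,0): SB=0,\ DX=0\}.
\end{align*}

\begin{lemma}\label{lem:lin}
The space $\cN(w)$ contains $\mathbb R\theta\oplus\cN_0$, and $d_0:=\dim\cN_0=\dim\Theta-m(n+1)-h$. If
\begin{equation}\label{rank}
\dim\cN(w)=d_0+1,
\end{equation}
then the objective is identifiable, and the converse holds when $Q\succ0$. Condition \eqref{rank} persists when the records are lengthened, and, if $T\geqslant\nu$, when trajectories are added.
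\end{lemma}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

\begin{theorem}\label{thm:nec}
Under Assumption \ref{ass}, suppose that $Q\succ0$ and the objective is identifiable. Then $T\geqslant\nu+1$, $M(T-1)\geqslant n$, and
\begin{equation}\label{count}
mMT\geqslant m(n+1)+h-1 .
\end{equation}
In particular $T\geqslant T_0$, where
\begin{equation}\label{T0}
T_0=\max\left\{1+\left\lceil\frac{n}{\min(m,M)}\right\rceil,\ \left\lceil\frac{m(n+1)+Mn-\binom M2-1}{mM}\right\rceil\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

\subsection{Fixed System Setting}
Trajectories built from a few exponential modes lead to a first sufficient length.
\begin{theorem}\label{thm:fixed}
i) Let $(A,B)$ satisfy Assumption \ref{ass}, with $A$ not a multiple of $I$. If $T\geqslant\nu+\lceil (n+1)/M\rceil$, the objective is identifiable for generic weights and initial states.

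ii) If $\binom M2\geqslant m-1$ and $T\geqslant\lceil n/m\rceil+\lceil n/M\rceil$, the objective is identifiable for generic systems, weights and initial states.
\end{theorem}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\begin{remark}
The restriction on $A$ is needed. If $A$ is scalar, then $m=n$, and in suitable coordinates $B=I$ and $Q,R$ are diagonal. For $M=1$ we can rescale the coordinates' costs by different factors close to $1$ and adjust $Hx_T$ accordingly. So for $n\geqslant2$ a single trajectory never suffices. This is a product structure, as in \cite{jean}.
\end{remark}

\subsection{Generic System Setting}
Our main result says that Theorem \ref{thm:nec} is sharp.
\begin{theorem}\label{thm:main}
Let $1\leqslant m,M\leqslant n$, and let the system, the admissible weights and the initial states be generic.

i) If $n>2m$, or $n=m$, or $M\in\{1,n\}$, then the objective is identifiable if and only if $T\geqslant T_0$.

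ii) In the remaining cases it is identifiable if $T\geqslant T_0+1$, and not identifiable if $T<T_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}, which uses Lemmas \ref{lem:strata} and \ref{lem:ineq} below.
\end{proof}

Knowing $n$ independent trajectories is the same as knowing the gains, so $M=n$ is the setting of \cite[Theorem 3]{qu}.
\begin{corollary}\label{cor:gain}
For generic $(A,B,H,Q,R)$, every admissible triple with the same last $\lceil n/m\rceil+1$ gains has the form \eqref{amb} with $D=0$. No smaller number of gains has this property.
\end{corollary}

\begin{remark}
For $m=n$, two gains generically determine $(H,Q,R)$ up to a scalar. Hence the horizon $mn(n+1)(m+1)/2$ is not necessary, contrary to \cite[Corollary 1]{qu}. For $m<n$ and $Q\succ0$, no amount of data removes $S$ from \eqref{amb}. Table \ref{tab:ex} illustrates the trade-off between $M$ and $T$.
\end{remark}

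\begin{table}[h]
\centering
\caption{The threshold for $n=12$, $m=3$, where $mn(n+1)(m+1)/2=936$}\label{tab:ex}
\begin{tabular}{cccccccc}
\toprule
$M$&1&2&3&4&5&6&7--12\\
\midrule
$T_0$&17&11&8&7&6&6&5\\
\bottomrule
\end{tabular}
\end{table}

The idea of the proof is that any ambiguity beyond the expected one forces a degenerate triple into $\cN(w)$, and that there are too few such triples. The first step is in the spirit of Terracini's lemma \cite{cc}. We also use a count over rank strata that is familiar from symmetric algebras \cite{hr}.

For the rest of this section, weights and trajectories are complex, and $\top$ is still the plain transpose. For generic $(A,B)$ we have $\nu=\lceil n/m\rceil$. Put
\[
\rho=m\nu-n,\qquad r=m-\rho .
\]
Let $\cK_\tau(\theta)$ be the space of variations $\delta$ of length $\tau$ with $J_\theta(w,\delta)=0$ for every trajectory $w$ of that length. We call $\theta$ \emph{degenerate} if $\cK_T(\theta)\neq0$.

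\begin{lemma}\label{lem:strata}
For generic $(A,B)$, the degenerate triples form a finite union of constructible sets $\cS$. Each is labelled by nonnegative integers $j,f,e,i$ and $g=g_1\geqslant\dots\geqslant g_T$ such that:
\begin{itemize}
\item[1)] $1\leqslant j+g\leqslant m$, $\ f+e+\sum_sg_s=n$, and $f\geqslant\max\{j(\nu-1),\,j\nu-\rho\}$. If $j=0$, then $f=0$ and $i\geqslant1$.
\item[2)] On $\cS$ we have $\dim\cK_\tau\leqslant j\tau-f+i$ for $\tau\in\{T-1,T\}$.
\item[3)] The codimension of $\cS$ in $\Theta$ is at least
\[
\kappa=j(2n+1-f-g)+\tbinom{g+1}2+\sum_{s\geqslant2}g_s^2+ie+\tbinom{i+1}2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:strata}.
\end{proof}

Call $(M,T)$ \emph{minimal} if it satisfies $T\geqslant\nu+1$ and \eqref{count}, while neither $(M-1,T)$ nor $(M,T-1)$ satisfies both. Write
\[
h-1=ma+b\quad(0\leqslant b<m),\qquad \sigma=n+1+a .
\]
\begin{lemma}\label{lem:ineq}
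Let $(M,T)$ be minimal, with $M=1$ or $n>2m$. Then $M(T-1)\leqslant\sigma\leqslant MT$, and $\sigma<MT$ if $b\geqslant1$. Every label in Lemma \ref{lem:strata} satisfies
\[
\mu:=\kappa-(j\sigma-Mf+Mi)>\min(b,j).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:ineq}.
\end{proof}

\section{LQR Reconstruction and Input Prediction}\label{sec:rec}
The weights can be computed without estimating any gain.
\begin{problem}(Reconstruction from Trajectory Segments)\label{prob}
Find an admissible $\hat\theta\in\cN(w)$ with $\operatorname{tr}\hat R=m$.
\end{problem}
This is a semidefinite feasibility problem. Given a solution, set $\hat x_T=x_T$, $\hat\lambda_T=\hat Hx_T$ and iterate
\begin{equation}\label{pred}
\hat\lambda_{k+1}=A^{-\top}(\hat\lambda_k-\hat Q\hat x_k),\qquad
\hat u_k=-\hat R^{-1}B^\top\hat\lambda_{k+1},\qquad
\hat x_{k+1}=A\hat x_k+B\hat u_k .
\end{equation}
\begin{corollary}\label{cor:pred}
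Let $w$ consist of $T=n+1+\lceil (n-1)/m\rceil$ consecutive steps of one optimal trajectory, not necessarily the last ones. For a generic system, weights and initial state, \eqref{pred} reproduces all the remaining inputs of the agent.
\end{corollary}
\begin{proof}
The segment is optimal when $H$ is replaced by the Riccati matrix $P$ at its end. The derivative of $H\mapsto P$ is a congruence by a product of closed-loop matrices, so it is invertible and genericity is preserved. Let $\lambda_k=P_kx_k$ be the true costate. Theorem \ref{thm:main} gives $\hat\lambda_T=\alpha\lambda_T+Sx_T$. By \eqref{amb} and $SB=0$, the recursion preserves $\hat x_k=x_k$ and $\hat\lambda_k=\alpha\lambda_k+Sx_k$, and it gives $\hat u_k=u_k$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined how many noise-free steps of $M$ trajectories identify a generic finite-horizon LQR objective, apart from the range $m<n\leqslant2m$, $1<M<n$. There we have not decided in general between $T_0$ and $T_0+1$. Our results concern uniqueness only. The sensitivity of Problem \ref{prob} to noise near the threshold is left open.

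\appendices
\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}
With $\lambda_T=Hx_T$ and $\lambda_k=Qx_k+A^\top\lambda_{k+1}$, summation by parts gives
\begin{equation}\label{parts}
J_\theta(w,\delta)=\lambda_0^\top\delta x_0+\sum_{k<T}(Ru_k+B^\top\lambda_{k+1})^\top\delta u_k .
\end{equation}
So $\theta\in\cN(w)$ means that each trajectory has a costate satisfying $\lambda_T=Hx_T$ and
\begin{equation}\label{pmp}
\lambda_k=Qx_k+A^\top\lambda_{k+1},\qquad Ru_k+B^\top\lambda_{k+1}=0 .
\end{equation}
For admissible triples this is equivalent to optimality, by convexity.

On $\cN_0$ the form telescopes to $x_0^\top S\delta x_0+x_T^\top D\delta x_T$, so $\cN_0\subset\cN(w)$. Also $\theta\notin\cN_0$, since $R\neq0$. If $S=A^\top SA$ and $SB=0$, then $SA^kB=0$ for all $k$, and so $S=0$. Hence $d_0=\binom{n-m+1}2+\binom{n-M+1}2$, which is the stated value. Condition \eqref{rank} now gives \eqref{amb}. If $Q\succ0$, all small perturbations of $\theta$ are admissible, which gives the converse.

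Longer records only add equations. Finally, if $(D,0,0)\in\cN(w)$, then \eqref{pmp} gives $B^\top(A^\top)^kDX=0$ for $k<T$. Therefore
\begin{equation}\label{DX}
T\geqslant\nu,\quad (D,0,0)\in\cN(w)\quad\Longrightarrow\quad DX=0 .
\end{equation}
If some of the trajectories satisfy \eqref{rank}, every element of $\cN(w)$ reduces to such a triple after scaling and shaping are subtracted. This proves the last claim.

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}
The space $\cN(w)$ is cut out by $mMT$ linear equations, so \eqref{rank} implies \eqref{count}.

If $T\leqslant\nu$, choose $c\neq0$ with $c^\top A^kB=0$ for $k\leqslant T-2$. If $M(T-1)<n$, choose $c\neq0$ orthogonal to all observed states at times $1,\dots,T-1$. In both cases $\sum_{k<T}(c^\top x_k)(c^\top\delta x_k)=0$ for every observed trajectory and every variation. Thus $(0,cc^\top,0)\in\cN(w)$.

Elements of $\cN_0$ give zero cost to loops of any length. By controllability some loop passes through $c$, and $(0,cc^\top,0)$ gives it positive cost. So this triple is not in $\mathbb R\theta\oplus\cN_0$, and \eqref{rank} fails.

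\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
We work over $\CC$, which is enough because the real admissible parameters are Zariski dense. Write $p=(x,\lambda)$ and $\omega(p,p')=x^\top\lambda'-\lambda^\top x'$, and let $\Sp$ be the symplectic group of $\omega$. We call the solutions of \eqref{sys} and \eqref{pmp} \emph{extremals}. The form $\omega$ is constant along any two of them. For invertible $R$ they are the orbits of a matrix $\Omega\in\Sp$.

Let $\mathcal E$ be the space of pairs $(Q',R')$ whose form vanishes between each of $w^1,\dots,w^M$ and every loop. The terminal weight plays no role here. The isotropic $M$-tuples in $\CC^{2n}$ form an irreducible variety, being the image of $\Sp\times\CC^{n\times M}$. Those with $\operatorname{rank}X=M$ are dense, and they have the form $(X,HX)$ with $H$ symmetric. By semicontinuity, we may bound the generic dimension of $\mathcal E$ at any $(Q,R)$ with $R$ invertible and any isotropic tuple of extremals.

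\textbf{\emph{a}) Constant-gain modes.}
Choose $K$ so that $F=A-BK$ has distinct nonzero eigenvalues $z_1,\dots,z_n$ with $z_sz_{s'}\neq1$ for all $s,s'$. Put $Y=KF^{-1}B$. Every square matrix $Y$ admits an invertible symmetric $R$ with $RY$ symmetric \cite{tz}. Then $B^\top P=RKF^{-1}$ has a symmetric solution $P$. Set $Q=P-F^\top PF-K^\top RK$.

The sequences $x_{k+1}=Fx_k$, $\lambda_k=Px_k$ are extremals. Hence $\Omega$ has the $2n$ distinct eigenvalues $z_s^{\pm1}$. We call the corresponding extremals \emph{modes}.

Given $(Q',R')$, solve $P'=Q'+K^\top R'K+F^\top P'F$, and put $S'=B^\top P'F-R'K$ and $v=u+Kx$. For a loop $\delta$, telescoping gives
\begin{equation}\label{sq}
J_{\theta'}(w,\delta)=\sum_k\big[\delta v_k^\top S'x_k+v_k^\top S'\delta x_k+\delta v_k^\top(R'+B^\top P'B)v_k\big].
\end{equation}
Loops of length $\nu+1$ correspond to polynomials $\delta v(z)=\sum_{k\leqslant\nu}\delta v_kz^k$ with $\sum_kF^{-k}B\delta v_k=0$. Divide $\delta v(z)$ by $z-\zeta$, and use that $[B,F^{-1}B,\dots,F^{1-\nu}B]$ has rank $n$. This shows that the possible values of $\delta v(\zeta)$ are
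\begin{equation}\label{values}
\{\eta\in\CC^m: B\eta\in\operatorname{range}(F^{-1}-\zeta I)\}.
\end{equation}

Let each trajectory be a sum of at most $T-\nu$ distinct modes, with all of $z_1,\dots,z_n$ used, and let $(Q',R')\in\mathcal E$. A loop of length $\nu+1$ can be placed in $T-\nu$ positions. By the Vandermonde determinant, \eqref{sq} vanishes for each of the modes used, separately.

On the mode $z_s$ we have $v=0$, and \eqref{values} at $\zeta=z_s$ is all of $\CC^m$. So $S'$ annihilates every eigenvector of $F$, and $S'=0$. Consequently $R'Y=B^\top P'B$ is symmetric. If $R'=0$, then $P'B=0$ and $Q'=P'-A^\top P'A$. Thus $R'$ determines $(Q',R')$ up to shaping.

\textbf{\emph{b}) Proof of i).}
Now $M(T-\nu)\geqslant n+1$ and $T-\nu\geqslant2$, so we can also put the mode $1/z_1$ in the trajectory that contains $z_1$. The tuple remains isotropic.

Let $c^\top F=z_1c^\top$ with $c\neq0$, and put $\bar c=B^\top c$. Along any extremal, $\pi=\lambda-Px$ satisfies $\pi_k=F^\top\pi_{k+1}$ and $R(I+Y)v_k=-B^\top\pi_{k+1}$. The matrix $I+Y$ has the inverse $U=I-KA^{-1}B$. So on the new mode, $v_k$ is a fixed nonzero multiple of $z_1^{-k}UR^{-1}\bar c$.

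At $\zeta=1/z_1$, the set \eqref{values} is $\{\eta:\bar c^\top\eta=0\}$. Since $R'+B^\top P'B=R'(I+Y)$, equation \eqref{sq} gives $R'R^{-1}\bar c=\alpha\bar c$ for some $\alpha$. Moreover $R'R^{-1}$ commutes with $Y^\top$, and hence with $U^\top$. If $\bar c$ is cyclic for $U^\top$, then $R'=\alpha R$, and \eqref{DX} yields \eqref{rank} generically.

It remains to arrange cyclicity, which is automatic for $m=1$. The triples $(z_1,c,K)$ with $\bar c\neq0$ and $c^\top(A-BK)=z_1c^\top$ form an affine bundle over the pairs $(z_1,c)$, which is irreducible. By pole placement, the conditions on $F$ hold on a nonempty open subset of it. So one cyclic example is enough.

For fixed $(z_1,c)$, the matrix $U$ is subject only to $\bar c^\top U=z_1c^\top A^{-1}B$. Hence a cyclic example exists unless $c^\top A^{-1}B$ and $c^\top B$ are dependent for every $c$. For $m\geqslant2$ this would make $A^{-1}B$ a multiple of $B$. Controllability would then give $m=n$ and a scalar $A$, which is excluded.

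\textbf{\emph{c}) Proof of ii).}
By semicontinuity we may also choose the system. Take a direct sum of $m$ single-input systems of orders $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Take $R=I$ and $K,P$ block diagonal, such that the diagonal matrix $Y$ has distinct entries. Part a) forces $R'$ to be diagonal. So for a generic isotropic tuple, $\mathcal E$ is spanned by the shaping pairs and the $m$ blocks $(Q_s,R_s)$, all of which it contains.

Let $\theta'\in\cN(w)$ have $(Q',R')=\sum_s\alpha_s(Q_s,R_s)$. Write $X_s,\Lambda_s$ for the blocks of the final states and costates. For $T\geqslant\nu$, the equations \eqref{pmp} determine the final costate, so $H'X$ has the blocks $\alpha_s\Lambda_s$. Symmetry of $X^\top H'X$ gives $\sum_s\alpha_s\omega_s=0$, where $\omega_s=X_s^\top\Lambda_s-\Lambda_s^\top X_s$. Isotropy means $\sum_s\omega_s=0$. If this is the only relation among the $\omega_s$, then the $\alpha_s$ are equal, and \eqref{DX} finishes the proof.

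Again one example suffices. Using one row from each block, we need $m$ decomposable bivectors in $\CC^M$ that sum to zero and span a space $V$ of dimension $m-1$. This is clear for $m\leqslant2$. Suppose we have such a family with $0\neq V\neq\wedge^2\CC^M$. Then some member $y\wedge y'$ has $y\wedge y''\notin V$ for some $y''$. Otherwise the span $L$ of all the factors would satisfy $L\wedge\CC^M\subset V\subset\wedge^2L$, which forces $V=\wedge^2\CC^M$. Replace that member by $y\wedge y''$ and $y\wedge(y'-y'')$. This induction reaches every $m\leqslant\binom M2+1$.

\section{Proof of Lemma \ref{lem:strata}}\label{app:strata}
One step of \eqref{sys} and \eqref{pmp} defines the linear relation
\begin{equation}\label{Gamma}
\Gamma=\{(p,\Psi p+Gu): Ru+\omega(G,\Psi p)=0\},\qquad
\Psi=\begin{bmatrix}A&0\\-A^{-\top}Q&A^{-\top}\end{bmatrix},\quad G=\begin{bmatrix}B\\0\end{bmatrix},
\end{equation}
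where $\omega$ is applied to each column of $G$. For any $\Psi\in\Sp$, any symmetric $R$ and any $G$ with $m$ independent columns spanning an isotropic space, $\Gamma$ has dimension $2n$ and preserves $\omega$. Thus it is Lagrangian for $\omega\oplus(-\omega)$. The space $\{p:(0,p)\in\Gamma\}$ equals $G\ker R$; call its dimension $\gamma$.

A \emph{path} is a sequence that starts at $0$ and whose consecutive pairs lie in $\Gamma$. By \eqref{parts} with the two arguments exchanged, $\cK_\tau$ is the space of paths of length $\tau$ that end in the Lagrangian subspace $\cL=\{(x,Hx)\}$.

\textbf{\emph{a}) The labels.}
Apply Kronecker's canonical form \cite[Ch.~XII]{gant} to the pencil formed by the two projections $\Gamma\to\CC^{2n}$. It writes $\Gamma$ as the direct sum of a relation that contains no pair $(0,p)$ with $p\neq0$, and of $\gamma$ chains. A chain is spanned by
\[
(0,p_1),\ (p_1,p_2),\ \dots,\ (p_{\varepsilon-1},p_\varepsilon),\quad\text{with or without }(p_\varepsilon,0),
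\]
and all chain vectors are linearly independent.

Call a chain \emph{closed} if it includes $(p_\varepsilon,0)$ and $\varepsilon<T$. Cut every other chain to its first $\min(\varepsilon,T)$ vectors and pairs, and call it \emph{open}. Let $j$ be the number of closed chains and $f$ their total length. Let $g_s$ be the number of open chains of length at least $s$. Then $\gamma=j+g\leqslant m$.

Paths are linear combinations of delayed chains. So the $\ell=f+\sum_sg_s$ retained vectors span the space $\Lambda$ of endpoints of paths of length $T$. Since $\omega$ is preserved, $\Lambda$ is isotropic. Put $e=n-\ell$ and $i=\dim(\Lambda\cap\cL)$.

For $\tau\in\{T-1,T\}$, the paths ending at $0$ come from the closed chains alone and form a space of dimension $\sum(\tau-\varepsilon)=j\tau-f$. This proves 2). It also shows that a degenerate triple with $j=0$ has $i\geqslant1$, and hence $g\geqslant1$.

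For any $\tau$, the closed chains give $\sum(\tau-\varepsilon)_+$ independent loops of length $\tau$, because a path is determined by its inputs. For generic $(A,B)$, the loops of lengths $\nu-1$ and $\nu$ form spaces of dimensions $0$ and $\rho$. This gives the two bounds on $f$ and completes 1).

\textbf{\emph{b}) Counting relations.}
In a symplectic space of dimension $2d$, the Lagrangian subspaces containing a given isotropic subspace of dimension $q$ have codimension $dq-\binom q2$. The $\ell$ retained vectors form an isotropic frame, which has $2n\ell-\binom\ell2$ parameters. Given the frame, $\Gamma$ must contain $\ell+j$ independent pairs spanning an isotropic space. This has codimension $2n(\ell+j)-\binom{\ell+j}2$.

Each $\Gamma$ arises from many frames. To a chain of length $\varepsilon$ we may add small multiples of delayed copies of a chain of length $\varepsilon'$, possibly itself, without changing the relations. The number of such copies is
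\begin{itemize}
\item $(\varepsilon-\varepsilon'+1)_+$ if both chains are closed;
\item $\varepsilon$ if the first is open and the second is closed;
\item $\min(\varepsilon,\varepsilon')$ if both are open.
\end{itemize}
In total this gives at least $j^2+j(\ell-f)+\sum_sg_s^2$ parameters. So among all Lagrangian relations, those with the given chain lengths have codimension at least
\[
\kappa_1=2nj-\ell j-\tbinom j2+j^2+j(\ell-f)+\sum_sg_s^2=j(2n-f)+\tbinom{j+1}2+\sum_sg_s^2 .
\]

A Lagrangian relation with a given $\gamma$ consists of two isotropic $\gamma$-dimensional spaces $I_-,I_+$ and a symplectic isomorphism $I_-^\perp/I_-\to I_+^\perp/I_+$. By Witt's theorem these relations form a single orbit $O_\gamma$ of $\Sp\times\Sp$, of dimension
\[
2\big[\gamma(2n-\gamma)-\tbinom\gamma2\big]+(n-\gamma)(2n-2\gamma+1)=2n^2+n-\gamma^2 .
\]
All Lagrangian relations form a variety of dimension $2n^2+n$. So our relations have codimension at least $\kappa_1-\gamma^2$ in $O_\gamma$.

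\textbf{\emph{c}) Counting weights.}
Let $\mathcal H$ be the smooth variety of all $(\Psi,G,R,\cL)$, with $\Psi,G,R$ as described after \eqref{Gamma} and $\cL$ Lagrangian. The group $\Sp$ acts on it by changes of coordinates and preserves the labels. We impose the label in three steps.

First, corank $\gamma$ for $R$ has codimension $\binom{\gamma+1}2$. Second, fix $(G,R)$ and write $\Gamma=\Gamma_0\Psi$. The map $(\Psi_1,\Psi)\mapsto\Psi_1\Gamma_0\Psi\Psi_1^{-1}$ is a reparametrized orbit map onto $O_\gamma$, and hence a submersion. Chain lengths do not depend on $\Psi_1$, so the relevant $\Psi$ have codimension at least $\kappa_1-\gamma^2$. Third, the condition on $\cL$ has codimension at least $ni-\binom i2-i(\ell-i)=ie+\binom{i+1}2$. The total is
\[
\kappa_1-\tbinom{j+g}2+ie+\tbinom{i+1}2=\kappa .
\]

Let $\mathcal P\subset\mathcal H$ consist of the points that come from $(A,B,H,Q,R)$, where no two eigenvalues of $A$, equal or not, have product $1$. We claim that the action map $\Sp\times\mathcal P\to\mathcal H$ is a submersion. The directions normal to $\mathcal P$ are the upper right block of $\Psi$, with $\binom{n+1}2$ dimensions, and the lower block $G_2$ of $G$, with $B^\top G_2$ symmetric.

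For symmetric $V$, the generator $\left[\begin{smallmatrix}0&V\\0&0\end{smallmatrix}\right]$ moves the first block by $(V-AVA^\top)A^{-\top}$. This is injective in $V$, so it covers all of those directions. The generator $\left[\begin{smallmatrix}0&0\\V&0\end{smallmatrix}\right]$ fixes the first block and moves $G_2$ by $VB$, which covers the rest. This proves the claim.

Hence each label has codimension at least $\kappa$ in $\mathcal P$. The same then holds in the fiber $\Theta$ over a generic $(A,B)$, which is 3).

\section{Proof of Lemma \ref{lem:ineq}}\label{app:ineq}
Put $u=M-1$ and $E=mT-n\geqslant m+\rho$. The failure of \eqref{count} at $(M-1,T)$ reads
\begin{equation}\label{min}
mn\geqslant uE+\tbinom u2-m+2,\qquad\text{that is,}\qquad mn-\tbinom M2\geqslant u(E-1)-m+2 .
\end{equation}
Inequality \eqref{count} says $mMT\geqslant m\sigma+b$, which gives the upper bounds on $\sigma$. If $T\geqslant\nu+2$, its failure at $T-1$ gives $M(T-1)\leqslant\sigma$. If $T=\nu+1$, this is clear for $M=1$. For $M\geqslant2$ it follows from
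\[
m(\sigma-M\nu)\geqslant mn-\tbinom M2-M\rho\geqslant u(m-1)-\rho-m+2>-m .
\]
We now estimate
\begin{equation}\label{mu}
\mu=j(n-f-g-a)+Mf+\tbinom{g+1}2+\sum_{s\geqslant2}g_s^2+i(e-M)+\tbinom{i+1}2 .
\end{equation}
The last two terms sum to at least $-\binom{(M-e)_+}2$.

\textbf{\emph{a}) Direct cases.}
If $j=m$, then $f=n$ and $\mu\geqslant h-ma=b+1$. So assume $j<m$.

If $M=1$, then $a=\nu-1$ and $b=r-1$. For $j\geqslant1$ we get $\mu\geqslant n-ja\geqslant r$. For $j=0$ we have $i\geqslant1$, and $\mu\geqslant(n-e)+e\geqslant r$.

If $m=1$, then $j=0$, $e<n$ and $\mu\geqslant n-e-\binom{(M-e)_+}2$. This is positive for $e\geqslant M-1$. For smaller $e$ it is positive because $e+\binom{M-e}2\leqslant\binom M2\leqslant n-1$, by \eqref{min}.

From now on $m,M\geqslant2$ and $\nu\geqslant3$. Put $e_0=M$ if $M\leqslant m$, and $e_0=M-2$ otherwise. Suppose $e>e_0$. Using $n-f-g\geqslant e$, $ma\leqslant h-1$ and $f\geqslant j\lfloor n/m\rfloor$, we get
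\[
m\mu\geqslant j\big[m(e-M)+\tbinom{M+1}2+1\big]+mg .
\]
The bracket exceeds $m$, where for $M>m$ we use $\binom{M+1}2\geqslant2m$. Since $j+g\geqslant1$, it follows that $\mu>j$.

\textbf{\emph{b}) Reduction for $e\leqslant e_0$.}
Put $t=1-j/m\in(0,1]$. Substituting $f=n-e-\sum_sg_s$ in \eqref{mu} gives $\mu\geqslant h-ja-\varphi$, where
\[
\varphi=e\big(\tfrac{e+1}2-j\big)+Mg-\tbinom{g+1}2+\sum_{s=2}^Tg_s(M-j-g_s).
\]
It is enough to show $\varphi<t(h-j)$, since then $\mu>(1-t)(b+1)+tj\geqslant\min(b,j)$.

Choose $0<\beta\leqslant M-\frac{e_0+1}2$ and $\vartheta\in[0,1]$. Put $M_-=\min(M,m)$ and $\xi=(1-t)(M-m)_++t(M-\beta)$. Then $\frac{e+1}2-j\leqslant\xi$ and $M-j-\xi\leqslant t\beta$. Also $g\leqslant tm$ and $M-\frac12-\xi=(1-t)(M_--\frac12)+t(\beta-\frac12)$. Completing squares gives
\[
\varphi\leqslant\xi(n-f)+t(1-t)m\big(M_--\tfrac12\big)+t^2\big[\tfrac12(\beta-\tfrac12)^2+\tfrac14(T-1)\beta^2\big].
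\]
By Lemma \ref{lem:strata}, $n-f\leqslant tm\nu=tn+t\rho$ and $n-f\leqslant tn+(1-t)r$. Use the first bound for the first term of $\xi$. For the second term, average the two bounds with weights $\vartheta$ and $1-\vartheta$. This yields
\[
t(h-j)-\varphi\geqslant t^2\big[B_1-\vartheta(M-\beta)\rho\big]+t(1-t)\big[B_2-(1-\vartheta)(M-\beta)r\big],
\]
where
\[
B_1=\beta n-\tbinom M2-\tfrac12(\beta-\tfrac12)^2-\tfrac14(T-1)\beta^2,\qquad
B_2=h-m(M_-+\tfrac12)-(M-m)_+m\nu .
\]
It remains to choose $\beta$ and $\vartheta$ so that
\begin{equation}\label{goal}
B_1>\vartheta(M-\beta)\rho,\qquad B_2\geqslant(1-\vartheta)(M-\beta)r .
\end{equation}

\textbf{\emph{c}) The case $M\leqslant m$.}
Take $\beta=u/2$ and $\vartheta=0$. Then $B_1\geqslant\beta[n-M-(T+1)u/8]$. This is positive, because $a<n$ and $n>2M$ give
\[
(T+1)u<\sigma+2M\leqslant2n+2M\leqslant8(n-M).
\]
Since $n-m\geqslant m+r$, we also have $B_2=M(n-m)-\binom M2-m/2\geqslant Mr$.

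\textbf{\emph{d}) Bounds on $B_2$ for $M>m$.}
Here $B_2=(\nu-1)m^2-m/2-M\rho-\binom M2$. By \eqref{min} and by $\nu\geqslant3$, respectively, it is at least each of
\[
G_1=(m-1)(u-r-3)+\tfrac m2-1,\qquad G_2=2m^2-\tfrac m2-M\rho-\tbinom M2 .
\]
We claim that $B_2\geqslant0$. If $u\geqslant r+3$, use $G_1$. Otherwise $M+\rho\leqslant m+3$. Since $M\rho+\binom M2\leqslant\binom{M+\rho}2$, we get $G_2\geqslant0$ unless $m=2$ and $M+\rho=5$. In that case \eqref{min} forces $\nu\geqslant4$, and $B_2\geqslant11-10$. So when $\vartheta=1$, only the first inequality of \eqref{goal} needs checking.

\textbf{\emph{e}) The case $M\geqslant4m$.}
Take $\beta=2m$ and $\vartheta=1$. By \eqref{min} and $E\geqslant m+\rho$,
\begin{align*}
B_1-(M-2m)\rho&=mn-\tbinom M2-mE-m^2+m-\tfrac18-(M-2m)\rho\\
&\geqslant u(m-1)-2m^2+\tfrac{15}8\geqslant2m^2-5m+\tfrac{23}8>0 .
\end{align*}

\textbf{\emph{f}) The case $m<M<4m$.}
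Put $v=M+1$, $y=v/m$ and $q=1-2/v$, and take $\beta=v/2$. The first inequality of \eqref{goal} becomes
\[
\Phi:=16B_1/v=8n-(T+9)v+28-18/v>8\vartheta q\rho .
\]
For $\epsilon\in\{0,1\}$ put $c=8-\epsilon-y$, so that $8n-Tv=cn+\epsilon n-yE$. Bound $cn$ by \eqref{min}, and bound $\epsilon n$ by $n\geqslant3m-\rho$. This gives
\begin{align*}
\Phi&\geqslant\Phi_\epsilon+(E-m)y(cq-1)-\epsilon\rho,\\
\Phi_\epsilon&=3\epsilon m+(v-3)\big[c(1+\tfrac y2)-10\big]-cy\big(1-\tfrac5v\big)-2-\tfrac{18}v .
\end{align*}

i) Let $v\leqslant2m-2$, and take $\epsilon=1$, $\vartheta=\frac12$. Then $v\geqslant6$ and $1/q\leqslant y\leqslant2$. The function $y(cq-1)-1-4q$ is concave in $y$, with endpoint values $6-2/q-4q\geqslant0$ and $6q-3\geqslant0$. Hence $\Phi-4q\rho\geqslant\Phi_1$. The second term of $\Phi_1$ equals $-(v-3)(2-y)(3-y)/2\geqslant-m$, and $cy\leqslant10$. Therefore
\[
\Phi_1\geqslant2m-12+32/v\geqslant v-10+32/v>0 .
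\]
The second inequality of \eqref{goal} is $B_2\geqslant ur/4$. It holds because $r\leqslant m$ and $m\leqslant u\leqslant2m-4$ give
\begin{align*}
G_1+G_2-\tfrac{ur}2&=2(m-1)^2-\tfrac{u(u+3)}2-r\big(m-2-\tfrac u2\big)\\
&\geqslant m^2-2m+2-\tfrac{u(u+3-m)}2\geqslant m .
\end{align*}

ii) Let $v\geqslant2m-1$, and take $\epsilon=0$, $\vartheta=1$. With $\chi=q(cy-8)-y$,
\begin{equation}\label{zone}
\Phi-8q\rho\geqslant\Phi_0+(E-m-\rho)y(cq-1)+\rho\chi ,
\end{equation}
and the middle term is nonnegative. If $v\geqslant9$, then $1.8\leqslant y\leqslant4$. For fixed $v$, both $\chi$ and $\Phi_0$ are concave in $y$. Their endpoint values are
\[
3.16q-1.8,\quad 8q-4\qquad\text{and}\qquad 1.78v-18.5+37.8/v,\quad 2v-24+62/v ,
\]
and all four are positive.

If $v\leqslant8$, then $(m,M)$ is one of the eleven pairs in Table \ref{tab:small}. For these, $\Phi_0>-3$ and $\rho\chi>-1$; indeed $\chi\geqslant0$ except at $(3,4)$, where $\chi=-2/15$. If $T\geqslant\nu+2$, the middle term of \eqref{zone} is at least $c(v-2)-v\geqslant4$, which suffices.

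If $T=\nu+1$, replacing $n$ by $n+m$ increases $\Phi-8q\rho$ by $8m-v>0$. So we need only evaluate it at the least $n>2m$ satisfying \eqref{min} in each residue class modulo $m$. The table lists these $n$ and the smallest resulting value, which is always positive. This completes the proof.

\begin{table}[h]
\centering
\caption{The cases $2m-1\leqslant v\leqslant8$, rounded to two decimals}\label{tab:small}
\begin{tabular}{crlr}
\toprule
$(m,M)$&$\Phi_0$&values of $n$&$\min(\Phi-8q\rho)$\\
\midrule
$(2,3)$&$-1.50$&5, 6&7.50\\
$(2,4)$&$-0.85$&6, 7&5.60\\
$(2,5)$&$0.00$&8, 9&1.67\\
$(2,6)$&$0.43$&10, 13&0.43\\
$(2,7)$&$-0.25$&14, 17&1.75\\
$(3,4)$&$-2.38$&7, 8, 9&5.80\\
$(3,5)$&$-1.00$&8, 9, 10&5.67\\
$(3,6)$&$0.76$&9, 11, 13&6.43\\
$(3,7)$&$2.64$&12, 14, 16&9.75\\
$(4,6)$&$-0.82$&10, 11, 12, 13&3.00\\
$(4,7)$&$1.25$&11, 12, 14, 17&3.75\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
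Necessity is Theorem \ref{thm:nec}, since generically $Q\succ0$. We prove sufficiency.

\textbf{\emph{a}) Consequences of Theorem \ref{thm:fixed}.}
If $M\nmid n$ or $\binom M2\geqslant m-1$, the length $\nu+\lceil n/M\rceil$ suffices, and $T_0\geqslant\lceil n/M\rceil+1$. Otherwise $\nu+n/M+1$ suffices, and $T_0\geqslant n/M+2$ because \eqref{count} fails at $T=n/M+1$. In both cases $T_0+\nu-1$ suffices. This proves ii) and the case $n=m$. For $M=n$, the length $\nu+1\leqslant T_0$ suffices.

Now let $M=1$ or $n>2m$, and fix a generic real $(A,B)$. By Lemma \ref{lem:lin} we may assume that $(M,T)$ is minimal. By semicontinuity it is enough to find one instance of \eqref{rank}. Put $d=\dim\Theta+Mn$.

\textbf{\emph{b}) The first $\sigma$ steps give independent equations.}
By Lemma \ref{lem:ineq} we can keep the last $T-1$ or $T$ steps of each trajectory so that the total is $\sigma$. Let $W'$ be the space of all complex tuples of trajectories with these lengths. It has dimension $Mn+m\sigma$. The variety
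\[
\mathcal I'=\{(\theta,w')\in\Theta\times W':\theta\in\cN(w')\}
\]
is defined by $m\sigma$ equations, so each of its components has dimension at least $d$.

For fixed $\theta$, the solutions of length $\tau$ form a space of dimension $n+\dim\cK_\tau(\theta)$. Also $\cK_{T-1}$ embeds in $\cK_T$ by a delay. So over the nondegenerate triples, $\mathcal I'$ is a vector bundle of total dimension $d$. Over a set $\cS$ from Lemma \ref{lem:strata}, it has dimension at most $d-\mu<d$.

Hence $\mathcal I'$ is irreducible of dimension $d$, and the real admissible triples with their optimal trajectories are Zariski dense in it. Since $\mathcal I'$ contains $\{0\}\times W'$, it projects onto $W'$. The generic fiber therefore has dimension
\[
\dim\Theta-m\sigma=d_0+b+1 .
\]
If $b=0$, this gives \eqref{rank}.

\textbf{\emph{c}) Ambiguity after one more step produces degenerate triples.}
Let $b\geqslant1$. Then $\sigma<MT$, so we can lengthen one of the shorter records by a step. Let $W$ be the enlarged trajectory space and $\mathcal I$ the corresponding vector bundle over the nondegenerate triples. Let $Z$ be the closure of its image in $W$. For generic $w\in Z$ we have $\dim Z+\dim\cN(w)=d$. By part b), the truncation $Z\to W'$ has dense image.

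Suppose, for a contradiction, that $\dim\cN(w)\geqslant d_0+2$ for generic $w\in Z$. Let $\cC(w)$ be the space of tuples of variations $\delta$ with $J_{\theta}(w,\delta)=0$ for all $\theta\in\Theta$. Then
\[
\dim\cC(w)=m(\sigma+1)-\dim\Theta+\dim\cN(w)\geqslant m-b+1>0 .
\]
The tangent space of $\mathcal I$ at $(\theta,w)$ is defined by $J_{\dot\theta}(w,\delta)+J_\theta(\dot w,\delta)=0$ for all variations $\delta$. In characteristic zero, the differential of a dominant map is surjective at a generic point. Eliminating $\dot\theta$, we find that the annihilator of the tangent space of $Z$ at $w$ is
\begin{equation}\label{conormal}
\{J_\theta(\cdot,\delta):\delta\in\cC(w)\}\subset W^* .
\end{equation}
This holds for generic $w\in Z$ and generic $\theta\in\cN(w)$. Since $\theta$ is nondegenerate, the space \eqref{conormal} has the same dimension as $\cC(w)$.

The annihilator depends only on $w$. By linearity, \emph{every} $\theta'\in\cN(w)$ therefore gives a map $\delta\mapsto J_{\theta'}(\cdot,\delta)$ from $\cC(w)$ into \eqref{conormal}. Its determinant is a nonzero homogeneous polynomial of positive degree in $\theta'$. So for all $\theta'$ on a hypersurface of $\cN(w)$,
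\begin{equation}\label{deg}
J_{\theta'}(\cdot,\delta)=0\quad\text{for some }0\neq\delta\in\cC(w),
\end{equation}
and these $\theta'$ are degenerate. Consequently there is an irreducible family $\mathcal D$ of such pairs $(\theta',w)$ that has dimension $d-1$, dominates $Z$, and lies over a single set $\cS$.

\textbf{\emph{d}) The family $\mathcal D$ is too large.}
The generic fibers of $\mathcal D\to Z$ have dimension at least $d_0+1$, and truncation can only enlarge $\cN$. So $\dim(\cS\cap\cN(w'))\geqslant d_0+1$ for a dense set of $w'\in W'$. Comparing with part b) gives $Mn+m\sigma+d_0+1\leqslant d-\mu$, that is, $\mu\leqslant b$.

Next let $W_{\theta'}=\{w\in W:\theta'\in\cN(w)\}$. The extra step raises the bound from Lemma \ref{lem:strata} on this fiber by $j$. So the pairs $(\theta',w)$ with $\theta'\in\cS$ and $w\in W_{\theta'}$ form a set of dimension at most $d-\mu+j$. This set contains $\mathcal D$, whence $\mu\leqslant j+1$.

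Suppose $\mu=j+1$. Then for generic $(\theta',w)\in\mathcal D$, the fiber of $\mathcal D$ over $\theta'$ is dense in the linear space $W_{\theta'}$, and so $W_{\theta'}\subset Z$. By the symmetry of $J$, the tuple $\delta$ in \eqref{deg} lies in $W_{\theta'}$. Hence $\delta$ is tangent to $Z$ at $w$. Now \eqref{conormal} gives $J_\theta(\delta,\delta')=0$ for all $\delta'\in\cC(w)$ and all $\theta\in\cN(w)$.

Thus $J_\theta$ is singular on $\cC(w)$ at a generic point of $\mathcal I$. However, the real points with admissible $\theta$ are Zariski dense in $\mathcal I$. At such a point $\cC(w)$ is spanned by real variations, on which $J_\theta$ is positive definite. So $\mu=j+1$ is impossible.

We have shown $\mu\leqslant\min(b,j)$, contradicting Lemma \ref{lem:ineq}. Hence \eqref{rank} holds generically, and the theorem follows.

\end{document}
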